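\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Short Proof of the Corrected Error Bounds for a Concurrent-Learning Disturbance Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent learning (CL) lets a disturbance observer draw on stored data when the current data are uninformative. Zhang, Liu, Liu, Qiu, and Buss gave ultimate error bounds for such an observer, assuming a matrix inequality on the history stack and a bounded accumulated error. They treat continuous and discrete time by separate Lyapunov analyses. In this paper, both bounds follow from one argument, which consists of evaluating a telescoping integral and expanding a square. The printed theorems need corrections to a sign, to the definition of the accumulated error, and, for some parameters, to the discrete-time radius. Scalar counterexamples show why. We prove the corrected theorems under the original stack conditions, with an explicit exponential transient. In discrete time, we obtain a smaller radius than the original argument yields. In both time domains, the radius is the best possible under these conditions.
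\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{disturbance} can be compensated only as well as it can be estimated. Classical observers, such as that of~\cite{chen}, infer it from the current motion of the plant, and so they lose information when the disturbance gain becomes singular. For constant parameters, concurrent learning (CL) overcomes such a lack of persistent excitation by reusing recorded samples~\cite{chowdhary,kamalapurkar}. CL has also been used to adapt disturbance models with slowly varying parameters~\cite{yang}. The work closest to ours is that of Zhang, Liu, Liu, Qiu, and Buss~\cite{zhang}, who estimate a time-varying disturbance from exponentially weighted history stacks. Their main result, Theorem~1 of~\cite{zhang}, asserts that the estimation error is uniformly ultimately bounded (UUB). Their Theorem~2 is its discrete-time counterpart.

The proofs in~\cite{zhang} solve the disturbance model by variation of constants, invert the solution, and insert it into the stack to obtain an error equation. They then bound the cross term in the derivative or increment of a Lyapunov function and examine its sign outside a ball. Discrete time further requires a bound on the squared increment, a quadratic matrix inequality, and the root of a scalar quadratic. Once the error equation is known, one could instead invoke Coppel's inequality~\cite{coppel}, which Russo and Wirth extended to general time scales~\cite[Lemma~4.4]{russo}. That route handles both time domains and needs no symmetry, but it rests on transition operators, matrix measures, and a comparison theorem.

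We observe that the symmetry of the observer's gain matrix $K$ makes these tools unnecessary. The accumulated error $\xi$ telescopes to $\delta\tilde d+K\tilde d$, where $\tilde d$ is the estimation error and $\delta$ is the derivative or the difference quotient. Expanding $\xi^{\top}K^{-1}\xi$ then gives a linear decay inequality at once. This expansion is borrowed from the analysis of parabolic equations; see Ern, Smears, and Vohral\'ik~\cite[proof of Theorem~2.1]{ern}. Writing both time domains with one operator is also standard~\cite{middleton,hilger} and has been done in adaptive control~\cite{gravagne}. The observer and the form of its error equation are due to~\cite{zhang}. We contribute the following.
\begin{itemize}
\item We give one self-contained proof, with two displayed formulas, of an estimate that contains both theorems of~\cite{zhang} in corrected form. As in~\cite{zhang}, we assume a stack condition and a bounded accumulated error.
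\item We show that the resulting radii are optimal and that the printed statements fail without the corrections.
\end{itemize}

Section~\ref{sec:pre} describes the observer and the corrections, and Section~\ref{sec:main} states the bounds. Section~\ref{sec:case} studies a scalar system, and Section~\ref{sec:con} concludes. The proofs are in the Appendix and do not depend on Section~\ref{sec:case}.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, and symmetric matrices are ordered as quadratic forms. The sampling period is $h\ge0$. For $h=0$, time runs over $\mathbb T=[0,\infty)$, $\delta y=\dot y$, and $\mathrm d_h\tau=\mathrm d\tau$. For $h>0$, time runs over $\mathbb T=\{0,h,2h,\dots\}$, $\delta y(t)=(y(t+h)-y(t))/h$, and $\int_a^b y\,\mathrm d_h\tau=h\sum_{\tau\in\mathbb T\cap[a,b)}y(\tau)$. In both cases,
\begin{align}
\textstyle\int_a^b\delta y\,\mathrm d_h\tau&=y(b)-y(a),\label{eq:ftc}\\
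\delta\|y\|^2&=2y^{\top}\delta y+h\|\delta y\|^2.\label{eq:prod}
\end{align}

\section{Preliminaries}\label{sec:pre}

This section recalls the setting of~\cite{zhang} and records where our formulas differ from the printed ones.

\subsection{Problem Formulation}

The plant has a measured state $x$, a known input $u$, and an unknown disturbance $d\in\mathbb R^p$. As in~\cite{zhang}, it is given in coordinates $z=\psi(x)$ in which
\begin{equation}\label{eq:plant}
\delta z=\gamma(x,u)+BL(x)d,
\end{equation}
where $\gamma$, $B$, and $L$ are known. The columns of $B$ are distinct coordinate vectors, so $B^{\top}B=I$. The disturbance gain $L(x)\in\mathbb R^{p\times p}$ may be singular. The task is to bound the error $\tilde d=d-\hat d$ of the following estimate $\hat d$.

\subsection{The CL-Based Observer}

Fix $\kappa>0$ and a diagonal matrix $\Lambda<0$. Put $\Lambda_0=\Lambda$, and $\Lambda_h=(e^{h\Lambda}-I)/h$ for $h>0$. At time $t$, the observer stores finitely many instants $t_j\in\mathbb T$ with $t_j\le t-h$. Their number and choice may change with $t$. With $L_j=L(x(t_j))$, define
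\begin{align}
\zeta_j&=\delta z(t_j)-\gamma(x(t_j),u(t_j)),\label{eq:zeta}\\
S_j&=e^{\Lambda(t_j-t)}L_j^{\top}L_je^{\Lambda(t_j-t)},\notag\\
X_j&=e^{\Lambda(t_j-t)}L_j^{\top}B^{\top}\zeta_j.\notag
\end{align}
The history stacks are $S=\sum_jS_j$ and $X=\sum_jX_j$. The observer runs from a time $t_0\in\mathbb T$ according to
\begin{equation}\label{eq:obs}
\delta\hat d+K\hat d=\kappa X,\qquad K=\kappa S-\Lambda_h.
\end{equation}
The matrix $K$ is symmetric. For $h>0$, (\ref{eq:obs}) reads $\hat d(t+h)=(e^{h\Lambda}-h\kappa S)\hat d(t)+\kappa hX$, and $hX$ is the discrete-time data stack of~\cite{zhang}. The residual signal is $\xi_d=\delta d-\Lambda_hd$, and the accumulated error is
\begin{equation}\label{eq:xi}
\xi(t)=\xi_d(t)+\kappa\sum_jS_j\int_{t_j}^te^{\Lambda(t-\tau-h)}\xi_d(\tau)\,\mathrm d_h\tau.
\end{equation}

For $h=0$, we use the usual conventions that give these formulas meaning. The signals $d$ and $\hat d$ are locally absolutely continuous, (\ref{eq:plant}) holds at the stored instants, and $S$ and $X$ are measurable and locally bounded. Other relations involving derivatives hold almost everywhere. In particular, the stacks may jump.

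\subsection{Corrections to the Printed Formulas}\label{sec:corr}

Our comments refer to the arXiv version of~\cite{zhang}. First, $\zeta_j$ is defined there with the opposite sign, although both proofs use the sign in~(\ref{eq:zeta}). Second, the accumulated error printed there is, in our notation,
\begin{equation*}
\xi^{\circ}=
\begin{cases}
\xi_d+\sum_jS_j\int_{t_j}^te^{\Lambda(t-\tau)}\xi_d(\tau)\,\mathrm d\tau,&h=0,\\[3pt]
h\xi_d+\sum_jS_j\int_{t_j}^t\xi_d(\tau)\,\mathrm d_h\tau,&h>0.
\end{cases}
\end{equation*}
Both lines omit $\kappa$. The second also omits the exponential kernel and has an extra factor $h$ in its first term. The proofs in~\cite{zhang} use the accumulated error as the forcing term of the error equation, and that term is~(\ref{eq:xi}). For $h=0$ and $\kappa=1$, the two definitions agree. A third correction, to the discrete-time radius, is described in Remark~\ref{rm:radius}.

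\section{Main Results}\label{sec:main}

We first state an estimate valid for every $h\ge0$. The two theorems of~\cite{zhang}, corrected as above, are special cases.

\subsection{A Common Error Bound}

\begin{theorem}\label{th:main}
Consider the plant~(\ref{eq:plant}) and the observer~(\ref{eq:obs}). Suppose that there are constants $\mu,\overline\xi>0$ such that, for all $t\ge t_0$, the accumulated error~(\ref{eq:xi}) satisfies $\|\xi\|\le\overline\xi$ and
\begin{equation}\label{eq:cond}
K\ge\mu I,\qquad hK\le I.
\end{equation}
Then, for all initial conditions and all $t\ge t_0$,
\begin{equation}\label{eq:bound}
\|\tilde d(t)\|^2\le e^{-\mu(t-t_0)}\|\tilde d(t_0)\|^2+\overline\xi^{\,2}/\mu^2.
\end{equation}
In particular, for every $\varrho>0$, the error is UUB by the ball $\|\tilde d\|<(1+\varrho)\overline\xi/\mu$.
\end{theorem}

\begin{proof}
The proof is in part~A of the Appendix.
\end{proof}

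\begin{remark}
Condition~(\ref{eq:cond}) says that $hI\le K^{-1}\le I/\mu$. The upper bound controls the accumulated error. The lower bound absorbs the last term of~(\ref{eq:prod}), which is why discrete time needs no analysis of its own. The matrix $K$ is never differentiated, so any sample-selection rule that maintains the hypotheses is covered.
\end{remark}

\subsection{Error Bound in Continuous Time}

\begin{corollary}[Theorem~1 of~\cite{zhang}, corrected]\label{co:ct}
Let $h=0$ and $\omega,\overline\xi>0$. Suppose that $\|\xi\|\le\overline\xi$ and
\begin{equation}\label{eq:ct}
S>(\omega I+\Lambda)/\kappa
\end{equation}
for all $t\ge t_0$. Then, for all initial conditions and every $\varrho>0$, the error is UUB by the ball $\|\tilde d\|<(1+\varrho)\overline\xi/\omega$.
\end{corollary}

\begin{proof}
The proof is in part~B of the Appendix.
\end{proof}

\begin{remark}
For $h=0$, we have $\xi=\xi_d+\kappa(\xi^{\circ}-\xi_d)$. Hence a term-by-term bound $\|\xi_d\|+\|\xi^{\circ}-\xi_d\|\le b$ on the printed accumulated error permits the choice $\overline\xi=\max\{1,\kappa\}\,b$.
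\end{remark}

\subsection{Error Bound in Discrete Time}

\begin{corollary}[Theorem~2 of~\cite{zhang}, corrected and sharpened]\label{co:dt}
Let $h,\omega,\overline\xi>0$ with $h\omega\le\frac14$, and put $q=\frac12+\sqrt{\frac14-h\omega}$. Suppose that $\|\xi\|\le\overline\xi$ and
\begin{equation}\label{eq:dt}
\frac{e^{h\Lambda}-qI}{h\kappa}<S<\frac{e^{h\Lambda}-(1-q)I}{h\kappa}
\end{equation}
for all $t\ge t_0$. Then, for all initial conditions and every $\varrho>0$, the error is UUB by the ball $\|\tilde d\|<(1+\varrho)q\overline\xi/\omega$.
\end{corollary}

\begin{proof}
The proof is in part~B of the Appendix.
\end{proof}

\begin{remark}\label{rm:radius}
Condition~(\ref{eq:dt}) is the one in~\cite{zhang}, where $h\omega\le\frac14$ is implicit in the square root. The radius printed there is $(1+\varrho)c\overline\xi$, whereas the quadratic inequality in its proof leads to $(1+\varrho)c_+\overline\xi$, with
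\begin{equation*}
\textstyle c=\frac1{2\omega}+\sqrt{\frac1{4\omega}+\frac h\omega},\qquad
c_+=\frac1{2\omega}+\sqrt{\frac1{4\omega^2}+\frac h\omega}.
\end{equation*}
Our coefficient $\frac q\omega=\frac1{2\omega}+\sqrt{\frac1{4\omega^2}-\frac h\omega}$ is always smaller than $c_+$. It is at most $c$ exactly when $\omega(1+8h)\ge1$. In that range, Corollary~\ref{co:dt} also gives the printed radius. Outside it, the printed radius is false by Section~\ref{sec:sharp}.
\end{remark}

\section{Case Study: A Scalar System}\label{sec:case}

An exactly solvable example shows that the radii are optimal and that the corrections are needed.

\subsection{Configuration}

Take $\delta x=Ld$ with a constant $L>0$, and let $\Lambda=-\lambda$. Store the single instant $t_1=t-a$, where $a\in\mathbb T$ and $0<a<t_0$. Write $\theta=e^{-\lambda a}$ and $\ell=-\Lambda_h\in(0,\lambda]$. Then $S=L^2/\theta^2$, $X=\theta S\,d(t-a)$, and $K=\ell+\kappa S$. If $d\equiv1$ and $hK\le1$, then $\hat d$ tends to $\kappa\theta S/K$, and
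\begin{equation}\label{eq:ex}
\xi=\ell+\kappa S(1-\theta),\qquad\lim_{t\to\infty}\tilde d(t)=\xi/K.
\end{equation}

\subsection{Optimality of the Radii}\label{sec:sharp}

Fix $h\ge0$ and $\omega>0$ with $h\omega<\frac14$, and set $q=1$ if $h=0$. (No stack satisfies~(\ref{eq:dt}) when $h\omega=\frac14$.) By choosing $\lambda$ small and then adjusting $L$, we can give $K$ any positive value. Every $K$ slightly above $\omega/q$ satisfies the relevant condition, (\ref{eq:ct}) or~(\ref{eq:dt}). With $\overline\xi=\xi$, the limiting error in~(\ref{eq:ex}) is $\overline\xi/K$, and $1/K$ is arbitrarily close to $q/\omega$. Therefore, neither corollary holds with a smaller coefficient depending only on $h$ and $\omega$.

\subsection{Comparison with the Printed Statements}

Each example below isolates one discrepancy from Section~\ref{sec:corr}. We take $\varrho=0.1$ throughout and $d\equiv1$ in the first three examples. The last three use the correct sign of $\zeta_j$.

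\subsubsection{The sign}
Let $h=0$, $\lambda=L=\kappa=1$, $a=\ln2$, and $\omega=4$. Then $K=5$ and $\xi^{\circ}=\xi=3$. The printed sign gives $X=-2$, so the error tends to $7/5$. The asserted radius is $1.1\cdot3/4$.

\subsubsection{The factor $\kappa$}
Change these data to $\kappa=2$ and $\omega=8$. Then $K=9$, $\xi=5$, and $\xi^{\circ}=3$. The error tends to $5/9$, while the asserted radius is $1.1\cdot3/8$.

\subsubsection{The factor $h$}
Let $\lambda=L=\kappa=\omega=1$ and $a=h$. As $h\downarrow0$, we have $K\to2$ and $\xi\to1$. Thus (\ref{eq:dt}) holds for small $h$, and the limiting error approaches $1/2$. However, $\xi^{\circ}=(1-e^{-h})(1+e^{2h})$ tends to zero, and so does the asserted radius.

\subsubsection{The kernel}
Let $h=\kappa=1$, $e^{-\lambda}=0.9$, $a=200$, $S=0.4$, and $\omega=0.2$. Then $K=\frac12$ and (\ref{eq:dt}) holds. For $d(t)=\cos(\pi t/100)$, the residual sums to zero over each period, so $|\xi^{\circ}|=|\xi_d|\le0.1+\pi/100$. Since $c<c_+<6$, the asserted radius is below $0.88$ with either coefficient. But $\limsup|\hat d|\le0.8\cdot0.9^{200}$, and hence $\limsup|\tilde d|>0.99$.

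\section{Conclusion}\label{sec:con}

After the corrections described above, both error bounds of~\cite{zhang} follow from one weighted square. Under the original stack conditions and a bound on the accumulated error, this argument also gives an exponential transient and optimal radii. Whether a particular sample-selection rule maintains those hypotheses depends on the plant trajectory and is not addressed here.

\section*{Appendix: Proofs}

\subsection*{A. Proof of Theorem~\ref{th:main}}

By (\ref{eq:plant}) and $B^{\top}B=I$, we have $X_j=S_je^{\Lambda(t-t_j)}d(t_j)$. For fixed $t$, the integrand in~(\ref{eq:xi}) is $\delta$ applied to $\tau\mapsto e^{\Lambda(t-\tau)}d(\tau)$. By~(\ref{eq:ftc}), the $j$-th summand in~(\ref{eq:xi}) is therefore $S_jd(t)-X_j$. Together with~(\ref{eq:obs}), this gives
\begin{equation*}
\xi=\delta d+Kd-\kappa X=\delta\tilde d+K\tilde d.
\end{equation*}
Since $K$ is symmetric and $hI\le K^{-1}\le I/\mu$, expanding the square and using~(\ref{eq:prod}) yields
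\begin{equation*}
\begin{split}
\overline\xi^{\,2}/\mu&\ge\xi^{\top}K^{-1}\xi\\
&=(\delta\tilde d)^{\top}K^{-1}\delta\tilde d+2\tilde d^{\top}\delta\tilde d+\tilde d^{\top}K\tilde d\\
&\ge\delta\|\tilde d\|^2+\mu\|\tilde d\|^2.
\end{split}
\end{equation*}
Thus $W=\|\tilde d\|^2-\overline\xi^{\,2}/\mu^2$ satisfies $\delta W\le-\mu W$. For $h=0$, this says that $e^{\mu t}W$ is nonincreasing. For $h>0$, it says that $W(t+h)\le(1-h\mu)W(t)$, where $0\le1-h\mu\le e^{-h\mu}$ by~(\ref{eq:cond}). As $W(t_0)\le\|\tilde d(t_0)\|^2$, both cases give~(\ref{eq:bound}).

If $\|\tilde d(t_0)\|\le R$, then (\ref{eq:bound}) bounds the error for all $t\ge t_0$ and keeps it in the stated ball once $e^{-\mu(t-t_0)}R^2\le(\varrho\overline\xi/\mu)^2$. The waiting time depends only on $R$, $\varrho$, $\mu$, and $\overline\xi$, so the error is UUB. \hfill$\square$

\subsection*{B. Proof of Corollaries~\ref{co:ct} and~\ref{co:dt}}

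Condition~(\ref{eq:ct}) reads $K>\omega I$, so Theorem~\ref{th:main} applies with $h=0$ and $\mu=\omega$. Condition~(\ref{eq:dt}) reads $(1-q)I<hK<qI$. Since $q<1$ and $q(1-q)=h\omega$, Theorem~\ref{th:main} applies with $\mu=(1-q)/h=\omega/q$. \hfill$\square$

\begin{thebibliography}{11}

\bibitem{chen}
W.-H. Chen, D.~J. Ballance, P.~J. Gawthrop, and J.~O'Reilly, ``A nonlinear disturbance observer for robotic manipulators,'' \emph{IEEE Trans. Ind. Electron.}, vol.~47, no.~4, 2000.

\bibitem{chowdhary}
G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. 49th IEEE Conf. Decision and Control}, 2010.

\bibitem{kamalapurkar}
R.~Kamalapurkar, B.~Reish, G.~Chowdhary, and W.~E. Dixon, ``Concurrent learning for parameter estimation using dynamic state-derivative estimators,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7, 2017.

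\bibitem{yang}
Z.~Yang, J.~Jia, M.~Wang, Y.~Liu, K.~Guo, and X.~Yu, ``Unified meta-representation and feedback calibration for general disturbance estimation,'' arXiv:2601.02762, 2026.

\bibitem{zhang}
Z.~Zhang, F.~Liu, T.~Liu, J.~Qiu, and M.~Buss, ``A persistent-excitation-free method for system disturbance estimation using concurrent learning,'' arXiv preprint, Apr. 2023.

\bibitem{coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Boston: D.~C. Heath, 1965.

\bibitem{russo}
G.~Russo and F.~Wirth, ``Matrix measures, stability and contraction theory for dynamical systems on time scales,'' arXiv:2007.08879, 2020.

\bibitem{ern}
A.~Ern, I.~Smears, and M.~Vohral\'ik, ``Guaranteed, locally space-time efficient, and polynomial-degree robust a posteriori error estimates for high-order discretizations of parabolic problems,'' arXiv:1610.01804, 2016.

\bibitem{middleton}
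R.~H. Middleton and G.~C. Goodwin, \emph{Digital Control and Estimation: A Unified Approach}. Englewood Cliffs, NJ: Prentice Hall, 1990.

\bibitem{hilger}
S.~Hilger, ``Analysis on measure chains: A unified approach to continuous and discrete calculus,'' \emph{Results Math.}, vol.~18, 1990.

\bibitem{gravagne}
I.~A. Gravagne, J.~M. Davis, and J.~J. DaCunha, ``A unified approach to high-gain adaptive controllers,'' arXiv:0901.3873, 2009.

\end{thebibliography}

\end{document}
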